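\documentclass{llncs}
\usepackage{amssymb,amsmath,stmaryrd,a4wide}
\providecommand{\keywords}[1]{\par\addvspace\baselineskip
\noindent\keywordname\enspace\ignorespaces#1}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Fa}{\mathrm{Fa}}
\newcommand{\Sub}{\mathrm{Sub}}
\newcommand{\lfp}{\mathrm{lfp}}
\newcommand{\Yes}{\mathit{Yes}}
\newcommand{\No}{\mathit{No}}
\newcommand{\ck}[1]{\omega^{\mathrm{CK}}_{#1}}
\newcommand{\val}[1]{\llbracket #1\rrbracket}
\begin{document}

\title{The Infinite-Valued Semantics of Formula-Based Logic Programs Needs Recursively Large Ordinals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
L\"udecke constructs the least infinite-valued model of a formula-based logic program (a finite set of rules with first-order bodies) from $\aleph_1$ degrees of truth, with $\aleph_1$ iteration steps for each degree. He suggests that the degrees below $\omega^\omega$ suffice. For three of his results we determine the countable limit ordinals $\lambda$ that can take the place of $\aleph_1$ for all programs at once. Let $\sigma$ be the least $\Sigma^1_1$-reflecting ordinal and let $\theta>\sigma$ be the supremum of the order types of the $\sigma$-recursive well-orderings. The iteration remains correct iff $\lambda=\ck{\lambda}$ or $\lambda\geq\theta$. The 3-valued collapse of the least model remains a model iff $\lambda$ is recursively inaccessible or $\lambda\geq\sigma$. For programs without nested negation it remains a minimal model iff $\lambda\geq\sigma$. Thus the three results hold together at $\sigma$, and then not again before $\theta$. The largest depth of a program is $\sigma$. We also characterize the limit ordinals that are the supremum of the depths of one program over all, possibly infinite, databases. One of them is $\aleph_1^L$.
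\keywords{Logic programming, infinite-valued logics, inductive definitions, closure ordinals, admissible ordinals}
\end{abstract}

\section{Introduction}
The least Herbrand model of a definite program is reached after $\omega$ applications of the immediate consequence operator. For normal programs, Rondogiannis and Wadge \cite{RW} recover a least model by grading truth and falsity with countable ordinals:
$$\F_0<\F_1<\dots<\F_\alpha<\dots<0<\dots<\T_\alpha<\dots<\T_1<\T_0.$$
Their construction proceeds in rounds. Round $\alpha$ finds the atoms of degree $\alpha$, and it still takes only $\omega$ steps. L\"udecke \cite{Lue} admits arbitrary first-order formulas as rule bodies and lets every round run for $\aleph_1$ steps. He proves that this yields the least model, that forgetting the degrees yields a 3-valued model, and that this 3-valued model is minimal if negations are not nested. His proofs rest on the regularity of $\aleph_1$. He also observes that the depths of all programs lie below a least countable ordinal $\delta_{\max}$, proves $\delta_{\max}\geq\omega^\omega$, and suggests that equality may hold.

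In this paper we ask how far $\aleph_1$ can be lowered. Suppose that only the degrees below a countable limit ordinal $\lambda$ are available, and only $\lambda$ steps in each round. A least model still exists, as one expects from the general fixed point theorem of \'Esik and Rondogiannis \cite{ER}. The three results just mentioned, however, impose three different conditions on $\lambda$. Let $\sigma$ be the least $\Sigma^1_1$-reflecting ordinal. For $\lambda<\sigma$ we show that the iteration is correct for all programs exactly if $\lambda$ is the limit of the first $\lambda$ admissible ordinals, that the collapse is always a model exactly if $\lambda$ is recursively inaccessible, and that the minimality theorem fails. At $\lambda=\sigma$ all three results hold. Above $\sigma$ the iteration fails again, and it recovers precisely at the supremum $\theta$ of the order types of the $\sigma$-recursive well-orderings. By a theorem of Gostanian \cite{Gos}, $\theta$ is smaller than the next admissible ordinal after $\sigma$. The usual bound on the length of an induction is therefore not sharp here, and we need a separate argument. The counterexamples for these results use one constant, one unary function symbol and no nested negation. At the end of the paper we let programs read infinite databases. We find a program for which ZFC, if consistent, does not decide whether countably many truth values suffice.

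On the way we obtain $\delta_{\max}=\sigma+1$. The closest earlier result known to us is due to Schlipf \cite{Sch}: normal programs define exactly the $\Pi^1_1$ sets under the well-founded semantics. A normal program of recursive depth has a hyperarithmetical model, so this already excludes $\omega^\omega$ and gives the lower bound $\ck{1}$. That first-order bodies lead to $\sigma$ is in line with the work of Lubarsky \cite{Lub} and Bradfield \cite{Bra} on nested least and greatest fixed points over arithmetic. To treat the ordinals below and above $\sigma$ we need more than one long induction. We need a program that can use each initial segment of this induction as data, at the degree where the segment is completed. We obtain it by running the stage comparison of Moschovakis \cite{Mos74} inside the infinite-valued semantics and computing the resulting degrees exactly.

\section{Truncated Infinite-Valued Models}
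We first recall the setting of \cite{Lue}. A language has finitely many predicate symbols, function symbols and constants, with at least one constant. Its ground terms form the set $H_U$, and its ground atoms other than $\top,\bot$ form the set $H_B$.

\begin{definition}\upshape
A \emph{program} $P$ is a finite set of rules $A\leftarrow\phi$, where $A\neq\top,\bot$ is an atom and $\phi$ is built from atoms by $\wedge,\vee,\neg,\forall,\exists$. The set of closed instances of its rules is $P_G$. The chain $W$ consists of the \emph{false} values $\F_\alpha$, the value $0$ and the \emph{true} values $\T_\alpha$ ($\alpha<\aleph_1$), ordered as above. The \emph{degree} of $\F_\alpha$ and $\T_\alpha$ is $\alpha$, and that of $0$ is $\infty$.

An \emph{interpretation} is a map $I:H_B\to W$. The value $\val{\phi}^I$ of a sentence is computed by reading $\top,\bot$ as $\T_0,\F_0$, reading $\wedge,\forall$ as infima and $\vee,\exists$ as suprema (with quantifiers ranging over $H_U$), and putting $\neg\F_\alpha=\T_{\alpha+1}$, $\neg\T_\alpha=\F_{\alpha+1}$, $\neg0=0$. We put $T_P(I)(A)=\sup\{\val{\phi}^I;\ A\leftarrow\phi\in P_G\}$ and call $I$ a \emph{model} if $I(A)\geq T_P(I)(A)$ for all $A$.
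\end{definition}

\begin{definition}\upshape
Two interpretations $I,J$ \emph{agree below} $\alpha$ if $I^{-1}(w)=J^{-1}(w)$ for all $w$ of degree $<\alpha$. We write $I\sqsubseteq_\alpha J$ if in addition $I^{-1}(\T_\alpha)\subseteq J^{-1}(\T_\alpha)$ and $J^{-1}(\F_\alpha)\subseteq I^{-1}(\F_\alpha)$. We write $I\sqsubseteq_\infty J$ if $I=J$, or if $I\sqsubseteq_\alpha J$ for the least $\alpha$ such that $I,J$ do not agree below $\alpha+1$. The term \emph{least model} refers to $\sqsubseteq_\infty$.
\end{definition}

\begin{definition}\label{approx}\upshape
The \emph{approximants} $M_\alpha$ of $P$ are defined by recursion on $\alpha<\aleph_1$. Let $J^0_\alpha(A)=M_\gamma(A)$ if this value has degree $\gamma$ for some $\gamma<\alpha$, and let $J^0_\alpha(A)=\F_\alpha$ otherwise. Let $J_\alpha^{\beta+1}=T_P(J_\alpha^\beta)$. At a limit $\beta$, the interpretation $J^\beta_\alpha$ keeps the values of $J^0_\alpha$ of degree $<\alpha$. Any other atom gets $\T_\alpha$ if it had this value at some earlier step, $\F_\alpha$ if it had this value at all earlier steps, and $\F_{\alpha+1}$ otherwise. Finally, $M_\alpha=J_\alpha^{\aleph_1}$.
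\end{definition}

The \emph{collapse} of an interpretation replaces all true values by $\T$ and all false values by $\F$. Over $\F<0<\T$, formulas are evaluated and models are defined as above, with $\neg$ exchanging $\T$ and $\F$. Minimality of a 3-valued model refers to the pointwise order.

\begin{theorem}[L\"udecke \cite{Lue}]\label{known}
Every program $P$ has a least model $M_P$, and the following hold.
\begin{enumerate}
\item $T_P(M_P)=M_P$.
\item $J^\beta_\alpha\sqsubseteq_\alpha J^\gamma_\alpha$ for $\beta\leq\gamma$, and $M_\alpha$ agrees with $M_P$ below $\alpha+1$.
\item If $I,J$ agree below $\alpha$ and $w$ has degree $<\alpha$, then $\val{\phi}^I=w\Leftrightarrow\val{\phi}^J=w$.
\item The collapse of $M_P$ is a 3-valued model of $P$. It is minimal if no negation in $P$ lies in the scope of another.
\end{enumerate}
\end{theorem}

We abbreviate $\val{\phi}^{M_P}$ to $\val{\phi}$, and call $\phi$ true or false according to this value. The \emph{depth} $\delta_P$ is the least ordinal that exceeds the degrees of all true and all false atoms. The ordinal $\delta_{\max}$ is the least one that exceeds all depths.

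\begin{definition}\upshape
Let $\lambda$ be a countable limit ordinal. The chain $W_\lambda$ consists of $0$ and the values of degree $<\lambda$. It is complete and closed under $\neg$, and \emph{$W_\lambda$-models} are defined by computing suprema and infima in $W_\lambda$. The map $\pi_\lambda:W\to W_\lambda$ sends the values of degree $\geq\lambda$ to $0$ and fixes the others. We put $M^\lambda_P=\pi_\lambda\circ M_P$ and consider three properties of $\lambda$.
\begin{description}
\item[(It)] For every program and every $\alpha<\lambda$ we have $J^\lambda_\alpha=M_\alpha$.
\item[(Mod)] For every program $P$ the collapse of $M_P^\lambda$ is a 3-valued model of $P$.
\item[(Min)] For every program $P$ without nested negation the collapse of $M^\lambda_P$ is a minimal 3-valued model of $P$.
\end{description}
\end{definition}

\begin{remark}\label{hom}
In $W_\lambda$, a set of false values with unbounded degrees has supremum $0$, and dually. It follows that $\pi_\lambda$ preserves suprema, infima and $\neg$. So it does not matter whether $J^\lambda_\alpha$ is computed in $W$ or in $W_\lambda$. Proposition \ref{least} will show that $M^\lambda_P$ is the least $W_\lambda$-model. It can be read off from the $M_\alpha$ with $\alpha<\lambda$, and (It) says that $\lambda$ steps produce each of these.
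\end{remark}

Next we introduce the ordinals that occur in the answer. The classes $\Sigma^1_n$ and $\Pi^1_n$ are lightface, and finite objects are tacitly coded by natural numbers. For a monotone operator $\Gamma$ we put $\Gamma^0=\emptyset$ and $\Gamma^{\eta+1}=\Gamma(\Gamma^\eta)$, with unions at limits. The \emph{closure ordinal} is the least $\eta$ for which $\Gamma^\eta$ is the least fixed point $\lfp(\Gamma)$.

\begin{definition}\upshape
An ordinal $\kappa$ is \emph{admissible} if $L_\kappa$ satisfies Kripke--Platek set theory. It is \emph{recursively inaccessible} if it is admissible and a limit of admissible ordinals. Let $\ck{0}=\omega$, let $\ck{\alpha+1}$ be the least admissible ordinal above $\ck{\alpha}$, and take suprema at limits.

Let $\sigma$ be the supremum of the closure ordinals of the monotone operators $\Gamma$ on subsets of $\N$ for which ``$n\in\Gamma(X)$'' is $\Sigma^1_1$. Let $\theta$ be the supremum of the order types of the well-orderings of subsets of $\sigma$ that are \emph{$\sigma$-recursive} (i.e., $\Delta_1$ over $L_\sigma$ with parameters).
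\end{definition}

By Grilliot \cite{Gri} and Richter and Aczel \cite{RA}, $\sigma$ is the least $\Sigma^1_1$-reflecting ordinal. In particular it is recursively inaccessible, and far from the first such ordinal. Clearly $\theta$ is a countable limit ordinal and $\theta>\sigma+\omega$. We use the following standard facts \cite{Bar,Sac,Sim}.
\begin{description}
\item[(F1)] (Gandy) If $\kappa>\omega$ is admissible, then a positive arithmetical operator with a set parameter in $L_\kappa$ has closure ordinal at most $\kappa$.
\item[(F2)] If $\lambda$ is recursively inaccessible, then $\ck{\lambda}=\lambda$.
\item[(F3)] One $\Sigma_1$ formula without parameters defines over every admissible $L_\kappa$ a bijection $e:\kappa\to L_\kappa$.
\item[(F4)] (Kleene, Spector) The least ordinal $\omega_1^X$ not recursive in $X$ is admissible. The hyperjump $\mathcal O^X$ is uniformly $\Pi^1_1$ in $X$, and $\omega_1^{\mathcal O^X}>\omega_1^X$.
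\item[(F5)] For every formula $\varphi$ of set theory there is a $\Pi^1_1$ predicate $\Psi$ with the following property. If $V$ is a prewellordering of length $\xi$ of a subset of $\N$ and $\bar x$ are elements of ranks $\bar\mu$, then $\Psi(\bar x,V)\Leftrightarrow L_\xi\models\varphi(\bar\mu)$. (A copy of $L_\xi$ is built by arithmetical recursion along $V$.)
\end{description}

\section{The Immediate Consequence Operator on Cuts}
In this section we split every round into two classical inductions and bound their lengths. We fix a program $P$. Let $\Sub$ consist of $H_B$ and all closed instances of subformulas of rule bodies. Sets of sentences are understood to be subsets of $\Sub$.

\begin{definition}\upshape
The two \emph{cuts of level} $\alpha$ are $Z^+_\alpha=\{w;\ w\geq\T_\alpha\}$ and $Z^-_\alpha=\{w;\ w>\F_\alpha\}$. Let $S\subseteq H_B$ and let $N$ be a set of negated sentences. We write $S,N\Vdash\phi$ if $\phi$ holds classically when an atom is taken to hold iff it is in $S$, and a sentence $\neg\psi$ is taken to hold iff it is in $N$, without inspection of $\psi$. We put
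$$G_N(S)=\{A;\ S,N\Vdash\phi\text{ for some }A\leftarrow\phi\in P_G\}.$$
\end{definition}

Since $P$ is finite, $\Vdash$ and $G_N(S)$ have arithmetical definitions that are positive in $S$ and $N$. A cut $Z$ has a least element and its complement has a greatest one. Hence an infimum is in $Z$ iff all its arguments are, and a supremum is in $Z$ iff some argument is. For every interpretation $I$ this gives
\begin{equation}\label{eval}
\val{\phi}^I\in Z\quad\Leftrightarrow\quad I^{-1}(Z),\,\{\neg\psi;\ \val{\neg\psi}^I\in Z\}\Vdash\phi.
\end{equation}
Moreover, negation refers only to lower levels:
\begin{equation}\label{neg}
\neg w\in Z^+_\alpha\Leftrightarrow w\text{ is false of degree}<\alpha,\qquad
\neg w\notin Z^-_\alpha\Leftrightarrow w\text{ is true of degree}<\alpha.
\end{equation}

\begin{lemma}\label{cut}
Let $Z$ be a cut of level $\alpha$, let $N=\{\neg\psi;\ \val{\neg\psi}\in Z\}$, and let $S_\beta=(J_\alpha^\beta)^{-1}(Z)$.
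\begin{enumerate}
\item $S_0$ is the set of true atoms of degree $<\alpha$, $S_{\beta+1}=G_N(S_\beta)$, and $S_\beta=\bigcup_{\gamma<\beta}S_\gamma$ at limits.
\item $S_{\aleph_1}=M_P^{-1}(Z)=\lfp(G_N)$.
\item If $\lambda$ is a limit and $S_\lambda=\lfp(G_N)$ for both cuts of level $\alpha$, then $J^\lambda_\alpha=M_\alpha$. The equation $S_\lambda=\lfp(G_N)$ holds whenever $G_N$ has closure ordinal at most $\lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
\textit{1.:} All $J^\beta_\alpha$ agree with $M_P$ below $\alpha$. By (\ref{neg}) and Theorem \ref{known}(3), they all put exactly the negated sentences of $N$ into $Z$. So (\ref{eval}) gives the successor step. The other two claims are read off from Definition \ref{approx}.

\textit{2.:} The first equation follows from Theorem \ref{known}(2). Since $M_P$ is a model, (\ref{eval}) shows that $M_P^{-1}(Z)$ is closed under $G_N$, so it contains $\lfp(G_N)$. For the converse we use induction on $\alpha$. For $\gamma<\alpha$ we have $Z^+_\gamma\subseteq Z$, so $M_P^{-1}(Z^+_\gamma)=\lfp(G_{N'})$ for some $N'\subseteq N$. Thus $S_0\subseteq\lfp(G_N)$, and by 1.\ the same holds for all $S_\beta$.

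\textit{3.:} A limit iterate is determined by its values of degree $<\alpha$ and its two sets $S_\lambda$. Furthermore, $G_N^\beta\subseteq S_\beta\subseteq\lfp(G_N)$ for all $\beta$.\qed
\end{proof}

\begin{proposition}\label{least}
For every countable limit ordinal $\lambda$, the interpretation $M^\lambda_P$ is the least $W_\lambda$-model of $P$.
\end{proposition}
\begin{proof}
It is a $W_\lambda$-model by Remark \ref{hom}. Let $I$ be a $W_\lambda$-model that agrees with it below some $\alpha<\lambda$, and let $Z$ be a cut of level $\alpha$. The map $\pi_\lambda$ does not affect membership in $Z$, and $I$ yields the same set $N$ as $M_P$. By (\ref{eval}), $I^{-1}(Z)$ is closed under $G_N$, so it contains $M_P^{-1}(Z)$. For the two cuts together this says $M_P^\lambda\sqsubseteq_\alpha I$.\qed
\end{proof}

\begin{lemma}\label{module}
\begin{enumerate}
\item Let $Z$ be a cut and $\mathcal A$ a set of predicate symbols. Take negated sentences and atoms with predicates outside $\mathcal A$ to hold iff their value is in $Z$. Then the $\mathcal A$-atoms with value in $Z$ form the least set closed under the rules for $\mathcal A$.
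\item Adding rules whose head predicates do not occur in $P$, without changing $H_U$, preserves the values of the old atoms.
\end{enumerate}
\end{lemma}
\begin{proof}
In 1., the set in question is closed. A smaller closed set could be substituted for it in $\lfp(G_N)$, and the result would still be closed under $G_N$ by monotonicity. Statement 2.\ follows by induction on the level from (\ref{neg}), Theorem \ref{known}(3) and Lemma \ref{cut}(2).\qed
\end{proof}

Let $\Tr_\alpha$ and $\Fa_\alpha$ be the sets of true and of false sentences of degree $\leq\alpha$, and let $\Tr_{<\alpha}$ and $\Fa_{<\alpha}$ be the unions of the earlier sets. Put $N^+(Y)=\{\neg\psi;\ \psi\in Y\}$ and $N^-(X)=\{\neg\psi;\ \psi\notin X\}$. By (\ref{eval}), (\ref{neg}) and Lemma \ref{cut},
\begin{equation}\label{rec}
\begin{aligned}
\Tr_\alpha&=\{\phi;\ \lfp(G_N),N\Vdash\phi\}&&\text{for }N=N^+(\Fa_{<\alpha}),\\
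\Fa_\alpha&=\{\phi;\ \lfp(G_N),N\nVdash\phi\}&&\text{for }N=N^-(\Tr_{<\alpha}).
\end{aligned}
\end{equation}

\begin{proposition}\label{upper}
Every true or false sentence in $\Sub$ has degree $<\sigma$. In particular, $\delta_P\leq\sigma$.
\end{proposition}
\begin{proof}
Following the pattern of the well-founded operator of \cite{VRS}, we map a pair $(X,Y)$ of sets of sentences to the pair
\begin{align*}
X'&=\{\phi;\ G_{N^+(Y)}(X\cap H_B),N^+(Y)\Vdash\phi\},\\
Y'&=\{\phi;\ \text{there is }S\text{ with }G_{N^-(X)}(S)\subseteq S\text{ and }S,N^-(X)\nVdash\phi\}.
\end{align*}
This operator is monotone and $\Sigma^1_1$, so it reaches its least fixed point $(X^*,Y^*)$ within $\sigma$ steps. For $(X,Y)=(\Tr_{<\alpha},\Fa_{<\alpha})$, (\ref{rec}) gives $X'\subseteq\Tr_\alpha$ and $Y'=\Fa_\alpha$. By induction the $\alpha$-th iterate is contained in $(\Tr_{<\alpha},\Fa_{<\alpha})$. Hence $(X^*,Y^*)\subseteq(\Tr_{<\sigma},\Fa_{<\sigma})$.

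It remains to show $(\Tr_\alpha,\Fa_\alpha)\subseteq(X^*,Y^*)$ for all $\alpha$. Assume this below $\alpha$. Monotonicity gives $\Fa_\alpha\subseteq Y^*$. The set $X^*\cap H_B$ is a fixed point of $G_{N^+(Y^*)}$, so it contains $\lfp(G_{N^+(\Fa_{<\alpha})})$. Now (\ref{rec}) gives $\Tr_\alpha\subseteq X^*$.\qed
\end{proof}

\begin{definition}\upshape
The \emph{certificate} $c_\alpha$ is the sequence of length $\alpha$ whose entry at $\beta$ consists of $\Tr_\beta$, $\Fa_\beta$ and the iterates $G_N^\eta$ of the two operators of level $\beta$ in (\ref{rec}), each listed up to its first repetition.
\end{definition}

To check that a sequence is a certificate one verifies arithmetical conditions on its components, with quantifiers over its index sets. So being a certificate is a $\Delta_0$ property in the parameter $(\omega,+,\cdot)$.

\begin{lemma}\label{cert}
For every $\alpha$ we have $c_\alpha\in L_{\ck{\alpha+1}}$, and both operators of level $\alpha$ have closure ordinal at most $\ck{\alpha+1}$.
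\end{lemma}
\begin{proof}
The first claim puts both parameters $N$ into $L_{\ck{\alpha+1}}$, so it implies the second by (F1). We prove the first by induction, starting with $c_0=\emptyset$. If both claims hold for $\alpha$, then $\Sigma_1$-recursion inside $L_{\ck{\alpha+2}}$ produces the two iterations, and hence $c_{\alpha+1}$. If $\alpha$ is a limit, then $c_\alpha$ is the union of the certificates of length $<\alpha$ in $L_{\ck{\alpha}}$. It belongs to $L_{\ck{\alpha+1}}$ by $\Delta_0$-separation and union.\qed
\end{proof}

From level $\sigma$ on there is a better bound. The reason is that the parameter $N$ occurs only positively. The tree $\mathcal K$ below is the one from Kunen's proof of the Kunen--Martin theorem (see \cite{Mos80}).

\begin{lemma}\label{theta}
For $N=N^-(\Tr_{<\sigma})$ the closure ordinal of $G_N$ is at most $\theta$.
\end{lemma}
\begin{proof}
Let $A\in\lfp(G_N)$ and $A\notin G_N^\xi$. It suffices to show $\xi<\theta$. For $S,S'\subseteq H_B$ write $S'\lhd S$ if $G_N(S')\subseteq S$ and $A\notin S$. Then $G_N^{\eta'}\lhd G_N^\eta$ for $\eta'<\eta\leq\xi$. The relation $\lhd$ is well-founded. Indeed, given $S^0\rhd S^1\rhd\cdots$, induction on $\eta$ shows that $G_N^\eta\subseteq S^i$ for all $i$, and so $A\in S^0$, a contradiction.

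By positivity, $S'\lhd S$ holds iff there are a set $N'$ of negated sentences and a function $d$ into $\sigma$ such that
\begin{enumerate}
\item[(a)] $G_{N'}(S')\subseteq S$ and $A\notin S$, and
\item[(b)] $\psi\in\Tr_{d(\psi)}$ for every $\neg\psi\in\Sub\setminus N'$.
\end{enumerate}
Here the existence of $d$ says that $N\subseteq N'$. Condition (a) is arithmetical, so it is the projection of the set of branches of a recursive tree. The relation ``$\psi\in\Tr_\beta$'' is $\Delta_1$ over $L_\sigma$, since $L_\sigma$ contains all certificates of length $<\sigma$ by Lemma \ref{cert} and (F2). Interleaving the witnesses, we get a $\sigma$-recursive tree $\mathcal U$ on $2\times2\times\sigma$ such that
$$S'\lhd S\quad\Leftrightarrow\quad\exists w\in\sigma^\omega\ \forall m\ (S'|m,S|m,w|m)\in\mathcal U.$$

The nodes of height $m$ of $\mathcal K$ are the tuples $(s_0,\dots,s_m;w_1,\dots,w_m)$ of sequences of length $m$ such that $(s_i,s_{i-1},w_i)\in\mathcal U$ for $1\leq i\leq m$. They are ordered by componentwise extension. An infinite branch would give a $\lhd$-descending sequence, so $\mathcal K$ is well-founded. Fix a witness $w$ for each pair $G_N^{\eta'}\lhd G_N^\eta$ with $\eta'<\eta\leq\xi$. A sequence $\xi=\eta_0>\dots>\eta_m$ then determines a node of height $m$: restrict the sets $G_N^{\eta_i}$ and the witnesses to length $m$. This map preserves extension, so the root of $\mathcal K$ has rank at least $\xi$.

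The tree $\mathcal K$ is $\sigma$-recursive, and by (F3) we may code its nodes by ordinals below $\sigma$. Order siblings by their codes. The resulting Kleene--Brouwer ordering is a $\sigma$-recursive well-ordering of type greater than $\xi$.\qed
\end{proof}

\section{Construction of the Clock Program}
We turn to the lower bounds. The programs that we construct have one constant and one unary function symbol, and we identify $H_U$ with $\N$. Every recursive relation is defined by a definite program \cite{Llo}. By Lemma \ref{module}, the atoms of such a program have the values $\T_0$ and $\F_0$ in accordance with its least Herbrand model. So we may use recursive relations freely in rule bodies. By Theorem \ref{known}(1), a new predicate defined by a single rule $R(\bar x)\leftarrow\phi(\bar x)$ has the same values as $\phi$. In this way nested negations can always be avoided.

For a formula $\chi(z)$ whose other free variables have been instantiated, let $\chi^{<\alpha}$ be the set of all $z$ such that $\chi(z)$ is true of degree $<\alpha$. Our first lemma implements monotone $\Pi^1_1$ quantifiers.

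\begin{lemma}\label{quant}
Let $\Phi(\bar x,X)$ be $\Pi^1_1$ and monotone in $X$, and let $\chi(\bar x,z)$ be a formula. There are rules for new predicates and an atom with variables $\bar x$, written $\Q_\Phi z\,\chi$, with the following property. In every program that has exactly these rules for the new predicates, and for every cut $Z$,
$$\val{\Q_\Phi z\,\chi}\in Z\quad\Leftrightarrow\quad\Phi(\bar x,\{z;\ \val{\chi(\bar x,z)}\in Z\}).$$
\end{lemma}
\begin{proof}
By monotonicity, $\Phi(\bar x,X)$ says that every $Y$ satisfies $\Phi(\bar x,Y)$ or omits an element of $X$. Apply Kleene's normal form to $\Phi(\bar x,Y)$, and code $Y$ and the function variable by one function $g$. We get recursive relations $B,C$ such that
$$\Phi(\bar x,X)\quad\Leftrightarrow\quad\forall g\in\N^\N\,\exists m\,\big[C(\bar x,g|m)\text{ or }B(g|m,z)\text{ for some }z\in X\big].$$
Let $\mathit{Ext}(v,i,v')$ say that the sequence $v'$ is $v$ followed by $i$. We take the rule
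$$Q(\bar x,v)\leftarrow C(\bar x,v)\vee\exists z\big(B(v,z)\wedge\chi(\bar x,z)\big)\vee\forall i\,\exists v'\big(\mathit{Ext}(v,i,v')\wedge Q(\bar x,v')\big).$$
Put $X=\{z;\ \val{\chi(\bar x,z)}\in Z\}$. By Lemma \ref{module}(1), the $v$ with $\val{Q(\bar x,v)}\in Z$ form the least set that contains every sequence satisfying the bracket, and that contains a sequence whenever it contains all its one-step extensions. The empty sequence $\varepsilon$ is in this set iff every $g$ has an initial segment satisfying the bracket. So $Q(\bar x,\varepsilon)$ is the required atom.\qed
\end{proof}

Each use of the lemma gets its own predicates. The predicates in $\chi$ may depend recursively on the new atom. For the two kinds of cuts we obtain, using (\ref{neg}),
\begin{align}
\val{\Q_\Phi z\,\chi}\geq\T_\alpha&\quad\Leftrightarrow\quad\Phi(\bar x,\chi^{<\alpha+1}),\label{q1}\\
\val{\Q_\Phi z\,\neg\chi}\leq\F_\alpha&\quad\Leftrightarrow\quad\text{not }\Phi(\bar x,\N\setminus\chi^{<\alpha}).\label{q2}
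\end{align}

\begin{definition}\upshape
A pair $(\chi_1,\chi_0)$ of formulas \emph{decides} a set $X\subseteq\N$ \emph{at level} $\alpha$ in a program if $\chi_1^{<\beta}=X$ and $\chi_0^{<\beta}=\N\setminus X$ for all $\beta>\alpha$.
\end{definition}

\begin{lemma}\label{decide}
Let $\Psi(\bar x,X)$ be $\Pi^1_1$, not necessarily monotone, and let $\chi_1(\bar x,z)$ and $\chi_0(\bar x,z)$ be formulas. Using rules for new predicates, one can form $\Yes(\bar x)$ and $\No(\bar x)$ such that the following holds for every $\bar x$ for which $(\chi_1,\chi_0)$ decides a set $X$ at a level $\alpha$.
\begin{enumerate}
\item If $\Psi(\bar x,X)$ holds, then $\val{\Yes(\bar x)}\geq\T_\alpha$ and $\No(\bar x)$ is not true.
\item If $\Psi(\bar x,X)$ fails, then $\val{\No(\bar x)}\geq\T_{\alpha+2}$ and $\Yes(\bar x)$ is not true.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\widehat X=\{2z+1;\ z\in X\}\cup\{2z;\ z\notin X\}$, and let $\chi(\bar x,2z+i)$ have the value of $\chi_i(\bar x,z)$. The predicates
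$$\Phi(\bar x,Y):\ \forall X'\,(Y\subseteq\widehat{X'}\Rightarrow\Psi(\bar x,X')),\qquad
\Phi'(\bar x,Y):\ \forall X'\,(Y\cap\widehat{X'}=\emptyset\Rightarrow\Psi(\bar x,X'))$$
are $\Pi^1_1$ and monotone in $Y$. Let $\Yes$ be $\Q_\Phi z\,\chi$ and let $\No$ be $\neg\Q_{\Phi'}z\,\neg\chi$. We have $\chi^{<\beta}=\widehat X$ for all $\beta>\alpha$, and both $\Phi(\bar x,\widehat X)$ and $\Phi'(\bar x,\N\setminus\widehat X)$ are equivalent to $\Psi(\bar x,X)$. Apply (\ref{q1}) at all levels $\geq\alpha$ and (\ref{q2}) at all levels $\geq\alpha+1$.\qed
\end{proof}

Let $\Theta(k,n,Y)$ be a universal $\Sigma^1_1$ predicate, and put
$$\Gamma(X)=\{\langle k,n\rangle;\ \Theta(k,n,Y)\text{ for some }Y\subseteq\{m;\ \langle k,m\rangle\in X\}\}.$$
This is a monotone $\Sigma^1_1$ operator, and every such operator occurs as one of its columns. Its closure ordinal is therefore $\sigma$. Let $|x|$ be the least $\eta$ with $x\in\Gamma^{\eta+1}$, and let $|x|=\infty$ if there is none. The ordinals of the form $|x|$ are exactly those below $\sigma$. In what follows, $2\xi$ is the ordinal product $2\cdot\xi$, so $\xi\leq2\xi<\xi+\omega$.

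\begin{definition}\upshape
Write $\Q_x$ for the quantifier given by the monotone $\Pi^1_1$ predicate $x\notin\Gamma(\N\setminus X)$. The \emph{clock program} consists of the rules
\begin{align*}
x\preceq y&\ \leftarrow\ \neg\,\Q_xz\,\neg(z\prec y),\\
x\prec y&\ \leftarrow\ (x\preceq x)\wedge\Q_yz\,(x\preceq z)
\end{align*}
and the rules that Lemma \ref{quant} provides for the two quantifiers.
\end{definition}

\begin{theorem}[Clock Theorem]\label{clock}
If $|x|<\infty$ and $|x|\leq|y|$, then $x\preceq y$ has the value $\T_{2|x|+1}$. If $|x|<|y|$, then $x\prec y$ has the same value. No other atom $x\preceq y$ or $x\prec y$ is true.
\end{theorem}
\begin{proof}
We show by induction on $\alpha$ that
$$\val{x\preceq y}\geq\T_\alpha\Leftrightarrow(|x|\leq|y|\text{ and }2|x|<\alpha),\qquad
\val{x\prec y}\geq\T_\alpha\Leftrightarrow(|x|<|y|\text{ and }2|x|<\alpha).$$
By (\ref{neg}) and (\ref{q2}), $\val{x\preceq y}\geq\T_\alpha$ iff $x\in\Gamma((z\prec y)^{<\beta})$ for some $\beta<\alpha$. Write $\beta=2\eta+i$ with $i\in\{0,1\}$. The induction hypothesis gives
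$$(z\prec y)^{<\beta}=\{z;\ |z|<|y|\text{ and }2|z|+1<\beta\}=\Gamma^{\min(|y|,\eta)}.$$
So the condition on $\beta$ is $|x|\leq\min(|y|,\eta)$. Some $\beta<\alpha$ meets it iff $|x|\leq|y|$ and $2|x|<\alpha$. This is the first equivalence.

By this equivalence and (\ref{q1}), $\val{x\prec y}\geq\T_\alpha$ iff $2|x|<\alpha$ and $y\notin\Gamma(\{z;\ |z|<|x|\})$. The last condition says $|x|<|y|$.\qed
\end{proof}

\begin{corollary}
The clock program has depth $\sigma$, and $\delta_{\max}=\sigma+1$.
\end{corollary}
\begin{proof}
Combine Theorem \ref{clock} with Proposition \ref{upper}.\qed
\end{proof}

We now extend the clock program in two ways. By Lemma \ref{module}(2) this does not disturb it. For $|t|<\infty$ let $V_t=\{\langle x,y\rangle;\ |x|\leq|y|<|t|\}$, a prewellordering of length $|t|$. By Theorem \ref{clock}, the pair
$$(x\preceq y\wedge y\prec t,\quad t\preceq y\vee y\prec x)$$
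decides $V_t$ at level $2|t|+1$.

\begin{lemma}\label{sigmaone}
For every formula $\varphi(u_1,\dots,u_r)$ of set theory there is an extension of the clock program with a predicate $E$ as follows. The atom $E(x_1,\dots,x_r)$ is true iff there is a $\xi<\sigma$ above all $|x_i|$ with $L_\xi\models\varphi(|x_1|,\dots,|x_r|)$. Its value is then $\T_{2\xi+1}$ for the least such $\xi$.
\end{lemma}
\begin{proof}
Apply Lemma \ref{decide} to the predicate of (F5) and the pair deciding $V_t$, and add the rule
$$E(\bar x)\leftarrow\exists t\,\big(t\preceq t\wedge x_1\prec t\wedge\dots\wedge x_r\prec t\wedge\Yes(t,\bar x)\big).$$
The conjunction is true iff $\xi=|t|$ is as in the statement, and then its value is $\T_{2|t|+1}$.\qed
\end{proof}

\begin{lemma}\label{jump}
Let $\lambda\leq\sigma$ be a limit ordinal with $\ck{\lambda}\neq\lambda$. Then some extension of the clock program decides well-orderings of $\N$ of the types $\lambda$ and $\lambda+1$ at a level below $\lambda$.
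\end{lemma}
\begin{proof}
We iterate the hyperjump along the clock. For $|t|<\infty$ define recursively
$$X_t=\{\langle u,z\rangle;\ |u|<|t|\text{ and }z\in Y_u\},\qquad Y_t=\mathcal O^{X_t}.$$
Add the rules $H_1(t,n)\leftarrow\Yes(t,n)$ and $H_0(t,n)\leftarrow\No(t,n)$, where Lemma \ref{decide} is applied to the predicate $n\in\mathcal O^X$ and the following pair of formulas in $\langle u,z\rangle$:
$$\big(u\prec t\wedge H_1(u,z),\quad t\preceq u\vee(u\prec t\wedge H_0(u,z))\big).$$
We claim that $(H_1(t,\cdot),H_0(t,\cdot))$ decides $Y_t$ at level $2|t|+3$. Assume this for all $u$ with $|u|<|t|$. Since $2|u|+3\leq2|t|+1$, Theorem \ref{clock} shows that the displayed pair decides $X_t$ at level $2|t|+1$. Lemma \ref{decide} gives the claim for $t$.

By (F4) and induction on $|t|$, we have $\omega_1^{X_t}\geq\ck{|t|}$ and $\omega_1^{Y_t}\geq\ck{|t|+1}$. Since $\ck{\lambda}>\lambda$, continuity yields a $t$ with $|t|<\lambda$ and $\ck{|t|}>\lambda$. Well-orderings of the two types are then recursive in $Y_t$. By Lemma \ref{decide} they can be decided at level $2|t|+5<\lambda$.\qed
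\end{proof}

\section{Properties of the Interpretation $M_P^\lambda$}
Throughout this section $\lambda$ is a countable limit ordinal. If $\lambda\geq\sigma$, then $M_P^\lambda=M_P$ by Proposition \ref{upper}, so (Mod) and (Min) hold by Theorem \ref{known}(4).

\begin{theorem}\label{mod}
\textup{(Mod)} holds iff $\lambda$ is recursively inaccessible or $\lambda\geq\sigma$.
\end{theorem}
\begin{proof}
We may assume $\lambda<\sigma$.

``$\Leftarrow$'': Let $\lambda$ be recursively inaccessible and let $K$ be the collapse of $M^\lambda_P$. We claim that $\phi\in\Sub$ has the value $\T$ in $K$ iff $\phi\in\Tr_{<\lambda}$, and the value $\F$ iff $\phi\in\Fa_{<\lambda}$. We use induction on $\phi$. Since $\lambda$ is a limit, the only steps that need an argument are those for a sentence $\forall x\,\psi$ with all instances in $\Tr_{<\lambda}$, and for a sentence $\exists x\,\psi$ with all instances in $\Fa_{<\lambda}$. By Lemma \ref{cert} and (F2), each instance is listed in a certificate that belongs to $L_\lambda$. By $\Delta_0$-collection in $L_\lambda$, the lengths of these certificates can be bounded below $\lambda$. So the quantified sentence is true, respectively false, of degree $<\lambda$.

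By the claim, the value of $\phi$ in $K$ is the collapse of $\pi_\lambda(\val{\phi})$. Both maps are monotone, so $K$ satisfies all rules.

``$\Rightarrow$'': Suppose that $\lambda$ is not recursively inaccessible. We construct a program in which all atoms $R(n)$, $n\in\N$, are true, with degrees that lie below $\lambda$ and are unbounded in $\lambda$. Then we add the rule $\mathit{All}\leftarrow\forall n\,R(n)$. Its head has the value $\T_\lambda$. In the collapse of $M^\lambda_P$ the body is $\T$ and the head is $0$, so (Mod) fails.

\textit{Case 1:} $\ck{\lambda}\neq\lambda$. By Lemma \ref{jump}, a well-ordering $\lhd$ of $\N$ of type $\lambda$ is decided at a level $\alpha<\lambda$. Let $r(n)$ be the rank of $n$ in it. For $|t|<\infty$ the join of $\lhd$ and $V_t$ is decided at level $\max(\alpha,2|t|+1)$. The inequality $|t|>r(n)$ is uniformly $\Pi^1_1$ in this join: it says that there is no strictly order-preserving map from $V_t$ into the $\lhd$-predecessors of $n$. Apply Lemma \ref{decide} and add
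$$R(n)\leftarrow\exists t\,(t\preceq t\wedge\Yes(t,n)).$$
Every true instance of the conjunction has degree greater than $r(n)$. An instance with $|t|=r(n)+1$ is true of degree at most $\max(\alpha,2r(n)+3)<\lambda$. So $R$ is as required.

\textit{Case 2:} $\ck{\lambda}=\lambda$. Then $\lambda$ is a limit of admissible ordinals and is not admissible, so $\Delta_0$-collection fails in $L_\lambda$. Thus there are $b,c\in L_\lambda$ and a $\Delta_0$ formula $\vartheta$ such that every $a\in b$ has a witness $y\in L_\lambda$ with $\vartheta(a,y,c)$, but no $L_\xi$ with $\xi<\lambda$ contains witnesses for all $a\in b$. Choose an admissible $\gamma<\lambda$ with $b,c\in L_\gamma$. By (F3) there is a $\nu<\gamma$ with $e(\nu)=(b,c)$. Let $\varphi(\mu,\nu)$ be the $\Sigma_1$ formula
$$\exists a,b,c,y\,\big(e(\mu)=a\wedge e(\nu)=(b,c)\wedge(a\notin b\vee\vartheta(a,y,c))\big).$$
For every $\mu<\gamma$ there is a least $\xi_\mu<\lambda$ above $\mu$ and $\nu$ with $L_{\xi_\mu}\models\varphi(\mu,\nu)$. Since $e$ maps $\gamma$ onto $L_\gamma\supseteq b$, the $\xi_\mu$ are unbounded in $\lambda$. Take $E$ from Lemma \ref{sigmaone}, choose numerals $g,p$ with $|g|=\gamma$ and $|p|=\nu$, and add
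$$R(n)\leftarrow g\preceq n\vee(n\prec g\wedge E(n,p)).$$
The value of $R(n)$ is $\T_{2\gamma+1}$ if $|n|\geq\gamma$, and it is $\T_{2\xi_\mu+1}$ if $|n|=\mu<\gamma$.\qed
\end{proof}

\begin{theorem}\label{min}
\textup{(Min)} holds iff $\lambda\geq\sigma$.
\end{theorem}
\begin{proof}
Let $\lambda<\sigma$. Let $P$ be the clock program together with the rules of Lemma \ref{quant} for $\Q_xz\,\neg(z\preceq z)$. It has no nested negation, and the new predicate $Q$ occurs only in its own rule. By (\ref{q2}) and Theorem \ref{clock},
$$\val{Q(x,\varepsilon)}\leq\F_\beta\quad\Leftrightarrow\quad x\in\Gamma(\{z;\ 2|z|+1<\beta\})\quad\Leftrightarrow\quad2|x|\leq\beta.$$
For $|x|=\lambda$ the atom $Q(x,\varepsilon)$ therefore has the value $\F_\lambda$.

Let $K$ be the collapse of $M^\lambda_P$. If $K$ is not a model, we are done. Otherwise let $K'$ arise from $K$ by lowering from $0$ to $\F$ all $Q$-atoms whose value in $M_P$ is $\F_\lambda$. Then $K'$ is strictly smaller than $K$. We show that it is a model. No body increases, so we only have to check a rule instance whose head was lowered. Its body has a value $\leq\F_\lambda$ in $M_P$. This body is built by $\wedge,\vee,\forall,\exists$ from recursive atoms, $Q$-atoms and sentences $\neg(z\preceq z)$. Whenever one of these constituents has a value $\leq\F_\lambda$, it is $\F$ in $K'$. For the last kind this follows from (\ref{neg}). By (\ref{eval}) for the cut $Z^-_\lambda$, the whole body is $\F$ in $K'$.\qed
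\end{proof}

\begin{lemma}\label{slow}
Let $\alpha<\lambda$. Suppose that some program has a binary predicate $E$ such that the relation $E^{<\alpha}$ is well-founded and has an element of rank $\lambda$. Then \textup{(It)} fails.
\end{lemma}
\begin{proof}
Add the rules $U\leftarrow\neg U$ and
$$\mathit{Acc}(y)\leftarrow\neg U\wedge\forall x\,(\neg E(x,y)\vee\mathit{Acc}(x)).$$
The value of $U$ is fixed by $\neg$, so it is $0$. Hence no atom $\mathit{Acc}(y)$ is true. Apply Lemma \ref{cut} to $Z^-_\alpha$. The set $S_0$ contains no $\mathit{Acc}$-atom. We have $\neg U\in N$, and by (\ref{neg}) we have $\neg E(x,y)\in N$ iff $(x,y)\notin E^{<\alpha}$. By induction on $\beta$, $\mathit{Acc}(y)\in S_\beta$ iff the rank of $y$ is less than $\beta$. Thus $S_\lambda\neq S_{\aleph_1}$, and so $J_\alpha^\lambda\neq M_\alpha$.\qed
\end{proof}

\begin{theorem}\label{it}
\textup{(It)} holds iff $\ck{\lambda}=\lambda$ or $\lambda\geq\theta$. It fails whenever $\sigma<\lambda<\theta$.
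\end{theorem}
\begin{proof}
\textit{Case 1:} $\ck{\lambda}=\lambda$. Then $\ck{\alpha+1}<\lambda$ for all $\alpha<\lambda$, and (It) holds by Lemma \ref{cert} and Lemma \ref{cut}(3).

\textit{Case 2:} $\lambda\geq\theta$. For $\alpha<\sigma$ we have $\ck{\alpha+1}<\sigma$ by (F2), and we argue as in Case 1. Let $\alpha\geq\sigma$. By Proposition \ref{upper}, the iteration for $Z^+_\alpha$ starts at its fixed point, and the parameter for $Z^-_\alpha$ is $N^-(\Tr_{<\sigma})$. So (It) holds by Lemma \ref{theta} and Lemma \ref{cut}(3).

\textit{Case 3:} $\lambda\leq\sigma$ and $\ck{\lambda}\neq\lambda$. By Lemma \ref{jump}, a strict well-ordering of type $\lambda+1$ has the form $E^{<\alpha}$ with $\alpha<\lambda$. So (It) fails by Lemma \ref{slow}.

\textit{Case 4:} $\sigma<\lambda<\theta$. Choose a strict $\sigma$-recursive well-ordering $\lhd$ of type greater than $\lambda$. By (F3) it has a $\Sigma_1$ definition over $L_\sigma$ whose only parameter is an ordinal, say $|p|$. A $\Sigma_1$ statement holds in $L_\sigma$ iff it holds in some smaller $L_\xi$ that contains its parameters. So Lemma \ref{sigmaone}, with the numeral $p$ as one argument, gives a predicate $E$ with
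$$E^{<\sigma}=\{(x,y);\ |x|,|y|<\infty\text{ and }|x|\lhd|y|\}.$$
Every ordinal below $\sigma$ has the form $|x|$. Hence this relation is well-founded and has an element of rank $\lambda$. So (It) fails by Lemma \ref{slow} with $\alpha=\sigma$.\qed
\end{proof}

\begin{corollary}
The properties \textup{(It)}, \textup{(Mod)} and \textup{(Min)} hold together iff $\lambda=\sigma$ or $\lambda\geq\theta$.
\end{corollary}
\begin{proof}
By Theorems \ref{mod} and \ref{min}, the last two properties hold together iff $\lambda\geq\sigma$. Now apply Theorem \ref{it}, noting that $\ck{\sigma}=\sigma$.\qed
\end{proof}

\begin{remark}
The gap has a simple explanation. No atom has degree $\sigma$, so round $\sigma$ has nothing to find. But the round begins by assigning $\F_\sigma$ to all undecided atoms, and withdrawing these values can take more than $\lambda$ steps for any $\lambda<\theta$. For $\lambda=\sigma$ this round is never started. If one also requires $\delta_P<\lambda$ for all programs, so that the construction ends before the degrees run out, then $\sigma$ is excluded and exactly the $\lambda\geq\theta$ remain.
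\end{remark}

\section{Programs with Databases}
The bounds $\sigma$ and $\theta$ depend on the finiteness of programs. Let some predicates that occur in no rule head of $P$ be designated as input predicates. A \emph{database} is an arbitrary set $D$ of ground input atoms, which we add to $P$ as facts. The proof of Theorem \ref{known} only needs $H_U$ and $H_B$ to be countable, so it applies to $P\cup D$. Lemmas \ref{cut}, \ref{module}, \ref{quant} and \ref{decide} hold unchanged, and being a certificate is $\Delta_0$ in the additional parameter $D$. We put
$$\Delta_P=\sup\{\delta_{P\cup D};\ D\text{ is a database}\}\leq\aleph_1.$$
Carl, Schlicht and Welch \cite{CSW} study the analogous supremum of the running times of an infinite time Turing machine.

\begin{theorem}\label{data}
A limit ordinal $\lambda\leq\aleph_1$ has the form $\Delta_P$ iff the set of well-orderings of subsets of $\N$ of type less than $\lambda$ is $\Sigma^1_2$.
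\end{theorem}
\begin{proof}
``$\Rightarrow$'': We have $\alpha<\Delta_P$ iff there are a database and a countable certificate for it in which some atom is first listed as true or false at a level $\geq\alpha$. This is $\Sigma_1$ over the hereditarily countable sets, and hence $\Sigma^1_2$ in a code for $\alpha$ (see \cite{Jech}, Chapter 25).

``$\Leftarrow$'': Let $\Psi$ be a $\Pi^1_1$ predicate such that $X$ is a strict well-ordering of type $<\lambda$ iff $\Psi(X,Y)$ for some $Y$. Take $X$ and $Y$ as input predicates. Their literals have degree $\leq1$ and decide the input at level $1$. Form $\Yes$ for $\Psi$ as in Lemma \ref{decide}, omitting the rules for $\No$. By Lemma \ref{module}(1), each auxiliary atom has its value in $Z^+_1$ iff it has its value in $Z^-_1$. So these atoms have degree $\leq1$ as well. Add the rule
$$R(n)\leftarrow\Yes\wedge\forall m\,(\neg X(m,n)\vee\neg\neg R(m)).$$
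If $\Psi(X,Y)$ fails, then all $R(n)$ have values $\leq\F_1$, and the depth is at most $2$. Otherwise $X$ is a well-ordering of some type $\xi<\lambda$. By induction on the rank $r$ of $n$ (which is $0$ outside the field of $X$), the atom $R(n)$ is true of degree $2r$ or $2r+1$. So the depth lies between $\xi$ and $2\xi+2<\lambda$. The types $\xi$ that occur are unbounded in $\lambda$, and therefore $\Delta_P=\lambda$.\qed
\end{proof}

\begin{corollary}
There is a program with $\Delta_P=\aleph_1$. There is also a program for which \textup{ZFC} proves $\Delta_P=\aleph_1^L$. For the latter, the statement $\Delta_P<\aleph_1$ is independent of \textup{ZFC}, if \textup{ZFC} is consistent.
\end{corollary}
\begin{proof}
The set of all well-orderings is $\Pi^1_1$. The set of those whose type is countable in $L$ is defined by a fixed $\Sigma^1_2$ formula. Apply the construction of Theorem \ref{data} to these two definitions. Finally, $\aleph_1^L=\aleph_1$ holds in $L$ and fails after collapsing $\aleph_1^L$.\qed
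\end{proof}

\section{Summary and Future Work}
We have determined the countable limit ordinals that can replace $\aleph_1$ in the iteration, in the collapse theorem and in the minimality theorem for finite formula-based programs. The least solutions are, respectively, the first fixed point of $\alpha\mapsto\ck{\alpha}$, the first recursively inaccessible ordinal, and $\sigma$. The common solutions are $\sigma$ and the limit ordinals from $\theta$ on. We have also shown that $\delta_{\max}=\sigma+1$, and we have characterized the limit ordinals that occur as suprema of depths over all databases.

Two questions seem worth pursuing. Firstly, our bounds on the length of the rounds below $\sigma$ suffice to decide (It), but we have not determined the exact worst-case length of each single round. Secondly, our programs use predicates of several arguments, and recursion through both quantifiers. It would be interesting to know how the three conditions change when arities or quantifier patterns are restricted.

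\end{document}
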